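# The Optimal Regret of Personalized Optimization with Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal regret for the online maximization of a known, smooth, time-varying engineering function plus an unknown user's utility drawn from a Matérn Gaussian process (GP). The upper and lower bounds match up to logarithmic factors for every smoothness $\nu$, dimension $d$, horizon $T$, budget of feedback requests, and budget of temporal variation. The regret is not monotone in the smoothness. For $\nu\le 1$ it is of order $\sqrt T$ in every dimension, however fast the engineering function changes. Its exponent then increases until $\nu=2$, the only smoothness at which the information-gain bound is tight, and decreases afterwards. A polynomially small fraction of the feedback suffices for the optimal rate exactly when $\nu>2$. All rates are attained by an upper confidence bound algorithm that decides when to consult the user. The analysis rests on counting the decisions that a smooth engineering function can make nearly optimal.

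## 1. Introduction

A vehicle platoon or a heating system has to weigh an engineering objective against the comfort of the people it serves. The objective is known and changes with the operating conditions. Comfort is stable but unknown, and it can be learned only by implementing a decision and observing a noisy reaction.

Simonetto, Dall'Anese, Monteil and Bernstein [1] modelled this task as the online maximization of $V_t(x)+U(x)$, with $V_t$ known, concave and smooth, and $U$ a sample path of a GP. Their regret bound is $O^*(\sqrt{T\gamma_T})$ plus a term caused by inexact optimization. Here $\gamma_T$ is the maximum information gain [2], and $O^*,\Omega^*,\Theta^*$ hide powers of $\log T$. For a Matérn kernel the leading term is $O^*(T^{(\nu+d)/(2\nu+d)})$ [3].

This leaves three basic questions open. What is the real cost of learning the user while tracking $V_t$? How often must the user be asked? How much is gained when $V_t$ changes slowly? This paper answers all three, and its contributions are the following.

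- We determine the minimax expected regret jointly in the horizon $T$, the expected number $N$ of feedback requests, and the total variation $P$ of the engineering function (Theorem 1).

- With unrestricted feedback and variation, the regret exponent has phase transitions at $\nu=1$ and $\nu=2$. It is strictly below the information-gain exponent for every $\nu\ne2$. For instance, at $\nu=1/2$ the rate $T^{(2d+1)/(2d+2)}$ is replaced by $\sqrt T$.

- For $\nu>2$, about $T^{(2\nu+d)/(4\nu-4+d)}$ requests are necessary and sufficient for the optimal rate. For $\nu\le2$, no polynomial saving in feedback is possible.

- Bounding the total variation by a constant only replaces $d$ by $\min\{d,2\}$. For $\nu>1$ the regret then remains polynomially larger than $\sqrt T$.

Personalized optimization has also been studied with shape-constrained GPs [4] and with parametric utilities [5]. For a GP prior and an arbitrarily varying engineering function, the best guarantee we know of is the information-gain bound, which also follows from the analysis of contextual GP bandits [6].

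Sharper Bayesian bounds are known for *time-invariant* objectives. Regret $O^*(\sqrt T)$ was obtained for smooth one-dimensional priors [7], for Brownian motion [8], and for sufficiently smooth priors in higher dimension [9]; see also [10]. These analyses localize the queries near one maximizer, whereas here the maximizer may move at every step. The order $\sqrt{T\gamma_T}$ is essentially tight in the worst case over a ball of the reproducing kernel Hilbert space [11, 12], which is a different model. In non-stationary bandits [13–15] it is the *unknown* function that drifts; our variation budget has the form used in [13].

Several of our tools have earlier sources. The sparsity of the set of possible maximizers is analogous to that of the regular points of the inviscid Burgers equation [16–18]. Cameron–Martin shifts are common in persistence problems [19], and touching a function with paraboloids is a standard device in elliptic regularity [20]. Local information-gain estimates appear in [21, 9], and uncertainty-triggered requests in selective sampling [22]. The use of higher smoothness to estimate gradients goes back to [23]. The smooth case of our lower bound uses uninformative optimal decisions, as in dynamic pricing [24].

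**Organization.** Section 2 states the problem and the algorithm. Section 3 gives the main theorem and its consequences, and Section 4 evaluates the exponents on examples. The upper bound is proved in Appendix A and the lower bound in Appendix B.

## 2. Formulation and Approach

Let $D=[0,1]^d$, and consider the sequence of problems
$$
\mathsf P_t:\qquad f_t^*=\max_{x\in D} f_t(x),\qquad f_t=V_t+U,\qquad t=1,\dots,T .
$$
The sequence $(V_t)$ is fixed before $U\sim \mathrm{GP}(0,k)$ is drawn. At time $t$ the algorithm sees $V_t$, implements $x_t\in D$, and decides whether to ask the user. A request returns $U(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. A round without a request is called *silent*. We write $N_T$ for the number of requests, and
$$
r_t=f_t^*-f_t(x_t),\qquad R_T=\sum_{t=1}^T r_t .
$$

Let $\mathbf y$ collect the answers received up to time $t$. Let $\mathbf K$ be the kernel matrix of the corresponding points, and $\mathbf k(x)$ their covariances with $x$. The posterior mean and variance are
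$$
\mu_t(x)=\mathbf k(x)^{\mathsf T}(\mathbf K+\sigma^2I)^{-1}\mathbf y,\qquad
\sigma_t^2(x)=k(x,x)-\mathbf k(x)^{\mathsf T}(\mathbf K+\sigma^2I)^{-1}\mathbf k(x).
$$

The selective GP upper confidence bound algorithm has a confidence parameter $\beta$, a threshold $\tau$, and a slack $\kappa$.

> **SGP-UCB algorithm.** At each time $t$:
>
> **[S1]** Form $\varphi_t=V_t+\mu_{t-1}+\sqrt\beta\,\sigma_{t-1}$ and $A_t=\{x\in D:\varphi_t(x)\ge\max_D\varphi_t-\kappa\}$.
>
> **[S2]** If some $x\in A_t$ has $\sigma_{t-1}(x)\ge\tau$, implement any such point, ask the user, and update the posterior.
>
> **[S3]** Otherwise, implement a maximizer of $V_t+\mu_{t-1}$ and do not ask.

### 2.1 Description of SGP-UCB

With $\tau=\kappa=0$ this is the rule of [1], with exact maximization and feedback at every step. The threshold suppresses requests at decisions that are already well understood. The slack makes the algorithm probe a neighborhood of the maximizer. For a smooth utility, this determines the *gradient* of $U$ there and makes the silent rounds much more accurate.

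**Remark 1.** The steps involve global optimization over $D$, and we do not bound their computational cost. The lower bound applies to all algorithms, including inexact ones.

## 3. Regret Bounds

### 3.1 Main result

**Assumption 1.** Each $V_t$ is concave and differentiable on $D$, with $|\nabla V_t|\le L$ and $\nabla V_t$ Lipschitz with constant $L>0$.

**Assumption 2.** The kernel is stationary, $k(x,x)\le1$, and its spectral density satisfies, for some $\nu>0$,
$$
c_S(1+|\omega|^2)^{-\nu-d/2}\le S(\omega)\le C_S(1+|\omega|^2)^{-\nu-d/2}.
$$

**Assumption 3.** $\sum_{t=2}^T\|V_t-V_{t-1}\|_\infty\le P$, for a given $P\in[1,\infty]$.

Assumption 1 is the engineering model of [1]. Assumption 2 covers the Matérn kernels of any length scale. Assumption 3 bounds the sum of the variations used in [1], and is void for $P=\infty$.

For $1\le N\le T$, define
$$
\mathcal R(T,N,P)=\inf_{\text{algorithms}}\ \sup_{(V_t)}\ \mathbf E R_T .
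$$
The supremum is over sequences satisfying Assumptions 1 and 3. The infimum is over randomized algorithms with $\mathbf E N_T\le N$ on every such sequence, so the feedback budget holds in expectation. For $m\geq 1$, set
$$
\varepsilon_m(T,N)=
\begin{cases}
N^{-1/2}, & 0<\nu\le1,\\[2pt]
N^{-\frac{\nu}{2\nu+m(\nu-1)}}, & 1<\nu\le2,\\[2pt]
\max\Big\{T^{-\frac{2\nu-2}{4\nu-4+m}},\ N^{-\frac{2\nu-2}{2\nu+m}}\Big\}, & \nu>2 .
\end{cases}
$$

**Theorem 1 (Optimal regret).** *Let Assumptions 1–3 hold. For all $T\ge T_0$, $1\le N\le T$ and $P\in[1,\infty]$,*
$$
\mathcal R(T,N,P)=\Theta^*\Big(T\,\min\big\{\varepsilon_d(T,N),\ \varepsilon_2(T/P,\,N/P)\big\}\Big),\tag{1}
$$
*where the second term of the minimum is omitted if $P=\infty$. The hidden constants and $T_0$ depend only on $d$, $L$, $\sigma$ and the kernel.*

*The upper bound is attained by SGP-UCB with the parameters (4), and does not use concavity. The lower bound holds for strongly concave $V_t$, even if the whole sequence is announced in advance.* ◇

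*Proof.* See Appendices A and B.

The rate is governed by a single length scale. Define
$$
\alpha=\min\{1,(\nu-1)_+\},\qquad \theta=\max\{\nu,2\nu-2\},\qquad
M(h)=\min\{h^{-d\alpha},\,Ph^{-2\alpha}\}.\tag{2}
$$
Let $h_*$ be the unique solution in $(0,1]$ of
$$
\min\{Nh^{2\nu},\,Th^{2\theta}\}=M(h).\tag{3}
$$
It exists because the left side increases from $0$ to $N$, while $M$ is nonincreasing with $M(1)=1$. Note that $h_*\ge T^{-1/(2\nu)}$. Solving (3) with each term of $M$ and keeping the smaller root shows that the right side of (1) is $\Theta^*(Th_*^\theta)$.

With $\ell=\log T$ and sufficiently large constants $C_\beta$ and $q$, the parameters are
$$
\beta=C_\beta\ell,\qquad h=\ell^qh_*,\qquad \tau=h^\nu,\qquad
\kappa=\begin{cases}0,&\nu\le2,\\ \ell h^2,&\nu>2.\end{cases}\tag{4}
$$

Equation (3) can be read as follows. Of the $h^{-d}$ cubes of side $h$, only about $M(h)$ ever contain a nearly optimal decision (Lemma 4). Learning one of them takes $h^{-2\nu}$ requests and costs regret $h^{-\theta}$. Afterwards each round costs $h^\theta$.

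The count $M(h)$ explains why roughness helps. A rough utility has sharp peaks, and a smooth engineering function can only move the maximizer from one peak to another. For $\nu\le1$, only polylogarithmically many cubes are ever relevant.

### 3.2 Example: unrestricted changes

**Corollary 1.** *For $N=T$ and $P=\infty$,*
$$
\mathcal R=\Theta^*\big(T^{\,1-\frac1{2+d\chi(\nu)}}\big),\qquad
\chi(\nu)=\begin{cases}0,&\nu\le1,\\ 1-1/\nu,&1<\nu\le2,\\ 1/(2\nu-2),&\nu>2.\end{cases}
$$
*For $\nu\le2$, the plain rule $\tau=\kappa=0$ with $\beta=C_\beta\ell$ attains this rate.* ◇

*Proof.* Substitute in (1). For the last claim, see Appendix A.4.

The information-gain bound has the same form with $\chi=1/\nu$. It is therefore tight at $\nu=2$ and polynomially loose at every other smoothness.

### 3.3 Infrequent feedback

**Corollary 2.** *Let $P=\infty$. Put $N^\dagger=T$ if $\nu\le2$, and $N^\dagger=T^{(2\nu+d)/(4\nu-4+d)}$ if $\nu>2$. The budget $N^\dagger$ attains the rate of Corollary 1. For any fixed $c>0$, a budget $N\le N^\dagger T^{-c}$ increases the regret by a power of $T$.* ◇

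*Proof.* Compare the terms of $\varepsilon_d(T,N)$.

For every $\nu$, the number $N^\dagger$ is polynomially larger than the optimal regret. Hence a separate learning phase that pays a constant regret per request cannot be optimal. This supports the concurrent learning and optimization proposed in [1].

### 3.4 Slow and vanishing changes

**Corollary 3.** *Let $N=T$ and $\nu>1$. If $P=\Delta T\ge1$, the optimal average regret is*
$$
\Theta^*\big(\min\{\varepsilon_d(T,T),\ \Delta^{1/(2+2\chi(\nu))}\}\big).
$$
*If $P=1$, the optimal regret is that of Corollary 1 with $d$ replaced by $\min\{d,2\}$.* ◇

*Proof.* Substitute in (1).

In dimensions one and two, a bounded total variation is thus as costly as arbitrary variation. In any dimension, it is enough to rule out the $O^*(\sqrt T)$ rate of the time-invariant problem when $\nu>1$.

## 4. Numerical values of the exponents

The table lists exponents of $T$ for $d=4$. They are computed from the formulas above; no simulation is involved.

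| $\nu$ | 1/2 | 1 | 3/2 | 2 | 5/2 | 4 |
|---|---|---|---|---|---|---|
| Information-gain bound | 9/10 | 5/6 | 11/14 | 3/4 | 13/18 | 2/3 |
| Optimal regret, $P=\infty$ | 1/2 | 1/2 | 7/10 | 3/4 | 7/10 | 5/8 |
| Optimal regret, $P=1$ | 1/2 | 1/2 | 5/8 | 2/3 | 5/8 | 4/7 |
| Requests $N^\dagger$ | 1 | 1 | 1 | 1 | 9/10 | 3/4 |

For two-dimensional decisions, such as the spacings of the platoon in [1], the third row gives the worst-case exponent under a Matérn prior for every $P\ge1$.

## 5. Conclusions

The cost of personalization is set by the number of decisions that the engineering function can make nearly optimal. Counting them gives the optimal trade-off between regret, feedback and temporal variation for all Matérn priors. We have not determined the sharp logarithmic factors. Nor have we shown that the same rates hold for unknown smoothness or under an almost-sure cap on the requests.

## Appendix A. Proof of the upper bound

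Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line, and $T$ is sufficiently large. The powers of $\ell$ hidden in the lemmas do not depend on $q$. Ties between maximizers are broken measurably.

### A.1 Preliminaries

We use three standard facts on Gaussian processes [25, 26].

**(G1) Suprema.** Let $X$ be a continuous centered Gaussian field on $D$ with $\mathrm{sd}(X(x)-X(y))\le T^C|x-y|^c$, and fix $A>0$. With probability at least $1-T^{-A}$,
$$
|X(x)|\le C\sqrt\ell\,\mathrm{sd}(X(x))+T^{-A}\quad\text{for all }x\in D.
$$
Moreover, $\mathbf E\|X\|_\infty^2\le C\ell\sup_x\mathrm{Var}X(x)+T^{-A}$. Both follow from a union bound on a grid of polynomial size, together with the Dudley and Borell–TIS inequalities on its cells.

**(G2) Shifts.** The Cameron–Martin space $\mathcal H$ of $U$ has squared norm proportional to $\int|\hat b|^2/S$. By scaling, for a fixed $\phi\in C_c^\infty(\mathbf R^d)$ and $r\le\sqrt d$,
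$$
\|\phi((\cdot-z)/r)\|_{\mathcal H}\le Cr^{-\nu}.\tag{5}
$$
For $b\in\mathcal H$, the law of $U+b$ has density $\mathcal L_b=\exp(\xi_b-\|b\|_{\mathcal H}^2/2)$ with respect to that of $U$. Here $\xi_b\sim N(0,\|b\|_{\mathcal H}^2)$ is linear in $b$.

If $\|b\|_{\mathcal H}\le\ell^{-1/2}$, then under the shifted law $\mathcal L_b\le e^{1/2+\sqrt{2A}}$ with probability at least $1-T^{-A}$. Hence, for every measurable set $\mathcal B$,
$$
\Pr\{U+b\in\mathcal B\}\le C\Pr\{U\in\mathcal B\}+T^{-A}.\tag{6}
$$

**(G3) Posteriors.** Given the history, $U-\mu_t$ is a centered Gaussian field. Its covariance is represented on $\mathcal H$ by the contraction
$$
\Sigma_t=\Big(I+\sigma^{-2}\sum_s k(\cdot,x_s)\otimes k(\cdot,x_s)\Big)^{-1},
$$
where the sum runs over past requests. Posterior variances are thus at most prior variances. By Cauchy–Schwarz, for a bounded linear functional $\Phi$ on $\mathcal H$ and any nonzero $b\in\mathcal H$,
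$$
\mathrm{Var}(\Phi U\mid\text{history})\ge\frac{(\Phi b)^2}{\|b\|_{\mathcal H}^2+\sigma^{-2}\sum_sb(x_s)^2}.\tag{7}
$$

For $\nu>2$ the paths of $U$ are $C^2$, and $\sigma_t^{(i)}(x)$ denotes the posterior standard deviation of $\partial_iU(x)$.

**Lemma 1.** *If $C_\beta$ is large enough, there is an event $\mathcal E$ of probability at least $1-T^{-4}$ on which $|U-\mu_t|\le\sqrt\beta\sigma_t$ on $D$ for all $t\le T$. If $\nu>2$, then on $\mathcal E$ also $|\partial_i(U-\mu_t)|\le\sqrt\beta\sigma_t^{(i)}$, and every $\nabla f_t$ is Lipschitz with constant $\Lambda=L+\sqrt\beta$.* ◇

*Proof.* Apply (G1) conditionally on each history to $U-\mu_t$. If $\nu>2$, apply it also to the first derivatives of $U-\mu_t$, and unconditionally to the second derivatives of $U$. Taking in (7) a fixed function equal to $1$, or to $x_i$, on $D$ gives $\sigma_t,\sigma_t^{(i)}\ge cT^{-1/2}$. This absorbs the additive term of (G1). ∎

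**Lemma 2.** *There is $c_0\in(0,1]$ such that, for $s\in(0,1]$, a cube of side $a\le c_0s^{1/\nu}$ contains at most $C\ell/s^2$ requests with $\sigma_{t-1}(x_t)\ge s$.* ◇

*Proof.* Suppose there are $n$ such requests, with kernel matrix $\mathbf K$. Discarding the other observations only increases variances, so the chain rule for determinants gives
$$
\log\det(I+\sigma^{-2}\mathbf K)\ge n\log(1+s^2/\sigma^2)\ge cns^2 .
$$
Let $\Pi$ be tensor Lagrange interpolation of degree $\bar\nu=\lceil\nu\rceil$ on the cube. Its error on $e^{\mathrm i\omega\cdot x}$ is at most $C\min\{1,|a\omega|^{\bar\nu+1}\}$. Integrating the square against $S$ gives $\mathrm{Var}(U-\Pi U)(x)\le Ca^{2\nu}$.

Let $\mathbf K_1$ and $\mathbf K_2$ be the covariance matrices of $\Pi U$ and $U-\Pi U$ at the $n$ points. Then $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$. The matrix $\mathbf K_1$ has bounded rank and trace at most $Cn$, and $\operatorname{tr}\mathbf K_2\le Cna^{2\nu}$. For positive semidefinite matrices, $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Therefore $cns^2\le C\ell+Cna^{2\nu}$, and the claim follows for small $c_0$. ∎

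### A.2 Counting the nearly optimal decisions

**Lemma 3.** *For $\rho\in(0,1]$, the rounds can be split into at most $CP/\rho^2$ blocks such that $V_t-V_{t_0}$ is $\rho$-Lipschitz, where $t_0$ is the first round in the block of $t$.* ◇

*Proof.* Let $u=\rho/((2+L)\sqrt d)\le1/2$. Open a new block whenever $\|V_t-V_{t_0}\|_\infty>u^2$. There are at most $1+P/u^2$ blocks. For each $x\in D$, one of the points $x\pm ue_i$ lies in $D$. Taylor's formula then gives $|\partial_i(V_t-V_{t_0})(x)|\le(2+L)u$ within a block. ∎

Call $x$ *$\epsilon$-optimal* for a function if its value is within $\epsilon$ of the maximum over $D$.

**Lemma 4.** *Let $a\in[T^{-1/\nu},1]$ be dyadic, and partition $D$ into cubes of side $a$. Call a cube active if it contains a point that is $\ell^2a^{\min\{\nu,2\}}$-optimal for some $f_t$. Then*
$$
\mathbf E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{active cubes}\}\big]=O^*(M(a)).\qquad◇
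$$

*Proof for $\nu>2$.* The bound $a^{-d}$ is trivial. For the bound $Pa^{-2}$, take the blocks of Lemma 3 with $\rho=a$. It suffices to show that each block activates $O^*(1)$ cubes in expectation.

Consider a cube with center $z$, and let $I$ be the set of coordinates $i$ for which it does not touch the faces $x_i\in\{0,1\}$. Suppose $x$ in the cube is $\ell^2a^2$-optimal for $f_t$. Comparison with $x\pm ae_i$ shows that, on $\mathcal E$, $|\partial_if_t(x)|\le C\ell^2a$ for $i\in I$. Hence
$$
|\partial_iV_{t_0}(z)+\partial_iU(z)|\le C\ell^2a\qquad(i\in I).
$$
The Gaussian vector $\nabla U(z)$ has a fixed nondegenerate covariance, so this event has probability $O^*(a^{|I|})$. At most $2^da^{-|I|}$ cubes have a given $I$. Summing proves the claim.

*Proof for $\nu\le2$.* We first enlarge the cubes by a dyadic factor between $\ell^{4/\nu}$ and $2\ell^{4/\nu}$. If the new side exceeds $1$, there were only $O^*(1)$ cubes. Otherwise each new cube contains $O^*(1)$ old ones, and $M$ does not increase. It therefore suffices to prove the bound with the tolerance $\epsilon=a^\nu/\ell^2$. Put $\rho=a^\alpha/\ell^2$.

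*Step 1: reference functions.* We construct a deterministic family $\mathcal G$ of $O^*(M(a))$ continuous functions with the following property. Any point that is $\epsilon$-optimal for some $f_t$ is $\epsilon$-optimal for $G+g+U$, for some $G\in\mathcal G$ and some $\rho$-Lipschitz $g$.

The functions $V_{t_0}$ of Lemma 3 form such a family, of size at most $CP\rho^{-2}$.

For a second family, let $G_p(y)=p\cdot y-L|y|^2/2$. With $p=\nabla V_t(x)+Lx$, smoothness gives
$$
V_t(y)-V_t(x)\ge G_p(y)-G_p(x)\qquad(y\in D).
$$
So a point $x$ that is $\epsilon$-optimal for $f_t$ is $\epsilon$-optimal for $G_p+U$. Letting $p$ range over a $\rho$-net of the ball of radius $L(1+\sqrt d)$ gives a family of size at most $C\rho^{-d}$. Let $\mathcal G$ be the smaller of the two families.

*Step 2: a shift that pins the maximizer.* Fix a smooth $\phi:\mathbf R^d\to[0,1]$ equal to $1$ on $\{|u|\le1\}$ and to $0$ on $\{|u|\ge2\}$. Let $a_j=2^ja\sqrt d$ for $0\le j\le\log_2(1/a)$. For a cube $Q$ with center $z$, define
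$$
b_Q=2\epsilon\,\phi\Big(\frac{\cdot-z}{a_0}\Big)+8\rho\sum_j a_j\,\phi\Big(\frac{\cdot-z}{a_j}\Big).
$$
By (5),
$$
\|b_Q\|_{\mathcal H}\le C\epsilon a^{-\nu}+C\rho\sum_ja_j^{1-\nu}\le C\ell^{-2}+C\rho\,\ell a^{-\alpha}\le\ell^{-1/2}.
$$

All the cutoffs equal $1$ on $Q$. Let $x\in Q$ and $y\in D$ with $|y-z|\ge2a_0$. The largest $j$ with $2a_j\le|y-z|$ satisfies $8a_j\ge2|y-z|\ge|y-x|$. The cutoffs of index $0$ and $j$ vanish at $y$, so
$$
b_Q(x)-b_Q(y)\ge2\epsilon+\rho|y-x|.\tag{8}
$$

*Step 3: change of measure.* Let $\mathcal B_Q$ be the set of functions $u$ such that, for some $G\in\mathcal G$, all maximizers of $G+u$ lie within distance $2a_0$ of $z$. If $Q$ is active, Step 1 gives $x\in Q$ and $G\in\mathcal G$ with
$$
(G+U)(y)-(G+U)(x)\le\epsilon+\rho|y-x|\qquad(y\in D).
$$
By (8), $U+b_Q\in\mathcal B_Q$. The function $b_Q$ is deterministic, so (6) yields
$$
\Pr\{Q\text{ is active}\}\le C\Pr\{U\in\mathcal B_Q\}+T^{-d/\nu}.
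$$
A point is within $2a_0$ of a bounded number of centers. Hence any $u$ belongs to at most $C|\mathcal G|$ of the sets $\mathcal B_Q$. Summing over the at most $T^{d/\nu}$ cubes completes the proof. ∎

### A.3 Silent rounds

**Lemma 5.** *Let $h\le1$. On $\mathcal E$, every silent round has $r_t\le2\sqrt\beta\tau$. If $\nu>2$, then also $r_t\le C\sqrt\ell\,h^{\nu-1}|x_t-x_t^*|$, where $x_t^*$ maximizes $f_t$.* ◇

*Proof.* We drop the time indices, except on $x_t$. Let $z$ maximize $\varphi$. The round is silent, so $\sigma(z)<\tau$. Since $x_t$ maximizes $V+\mu$ and $\varphi(x_t)\le\varphi(z)$, we have $\sigma(x_t)\le\sigma(z)$. Thus
$$
f^*\le\varphi(z)\le(V+\mu)(x_t)+\sqrt\beta\tau\le f(x_t)+2\sqrt\beta\tau,
$$
which is the first claim.

Now let $\nu>2$. Then $\max\varphi\le f^*+2\sqrt\beta\tau\le f^*+\kappa/2$. Since $\varphi\ge f$, every $(\kappa/2)$-optimal point of $f$ belongs to $A_t$, and so has $\sigma(x)<\tau$. Define
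$$
g_i=|\partial_if(x^*)|,\qquad h_i=\min\Big\{h,\frac{\kappa}{4dg_i}\Big\},\qquad B=D\cap\prod_i[x_i^*-h_i,x_i^*+h_i].
$$
On $B$ we have $f^*-f\le\kappa/4+\Lambda dh^2/2\le\kappa/2$. Hence $\sigma(x)<\tau$ on $B$.

The $i$-th side of $B$ has length at least $h_i$. So, for $x\in B$ and a suitable sign of $u=\pm h_i/(2\bar\nu)$, the points $x+jue_i$ with $0\le j\le\bar\nu$ lie in $B$. Let $w_j$ be the weights of the one-sided difference formula that is exact up to degree $\bar\nu$. Then
$$
\mathrm{Var}\Big(\partial_iU(x)-\frac1u\sum_jw_jU(x+jue_i)\Big)\le\frac C{u^2}\int\min\{|u\omega|^{2\bar\nu+2},|u\omega|^2\}S(\omega)\,d\omega\le C|u|^{2\nu-2}.
$$
The same bound holds for the posterior variance. Consequently $\sigma^{(i)}\le C\tau/h_i+Ch_i^{\nu-1}\le C\tau/h_i$ on $B$.

Let $v=x_t-x^*$. By the choice of $x_t$, we have $r\le(U-\mu)(x^*)-(U-\mu)(x_t)$. If $x_t\in B$, integrating along the segment gives
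$$
r\le C\sqrt\beta\,\tau\sum_i|v_i|/h_i.\tag{9}
$$
If $x_t\notin B$, some $|v_i|$ exceeds $h_i$, and (9) follows from the first claim.

Because $D$ is a box, optimality of $x^*$ gives $\partial_if(x^*)v_i\le0$ for each $i$. Therefore
$$
\sum_ig_i|v_i|=-\nabla f(x^*)\cdot v\le r+\Lambda|v|^2/2 .
$$
Suppose $|v|\le h$, so that $\Lambda|v|^2/\kappa\le|v|/h$. Using $1/h_i\le1/h+4dg_i/\kappa$ in (9) gives
$$
r\le C\sqrt\beta\,\tau\,(|v|/h+r/\kappa).
$$
Since $\sqrt\beta\tau/\kappa\le C\ell^{-1/2}$, the last term can be absorbed, and the second claim follows. If $|v|>h$, the second claim follows from the first. ∎

**Lemma 6.** *Let $V$ be deterministic and continuous, let $x^*$ maximize $f=V+U$, and write $r(x)=f(x^*)-f(x)$. For every $\gamma>0$,*
$$
\mathbf E\sup\{r(x):x\in D,\ r(x)\le\gamma|x-x^*|\}\le C\gamma^2.\qquad◇
$$

*Proof.* The case $\gamma>1$ is trivial, so let $\gamma\le1$. The functional $\psi(u)=\max(V+u)-\max V$ is convex and satisfies $|\psi(u)|\le\|u\|_\infty$. Choose $b_i\in\mathcal H$ equal to $2\sqrt d\,\gamma x_i$ on $D$, with $\|b_i\|_{\mathcal H}\le C\gamma$. Put
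$$
\Gamma_i=\psi(U+b_i)+\psi(U-b_i)-2\psi(U)\ge0 .
$$
Suppose $r(x)\le\gamma|x-x^*|$, and pick $i$ with $|x_i-x_i^*|\ge|x-x^*|/\sqrt d$. Evaluate one of the two shifted maxima at $x$ and the other at $x^*$, in the favorable order. This gives $\Gamma_i\ge2\gamma|x-x^*|-r(x)\ge r(x)$. The supremum is thus at most $\sum_i\Gamma_i$.

By (G2),
$$
\mathbf E\Gamma_i=\mathbf E\big[\psi(U)(\mathcal L_{b_i}+\mathcal L_{-b_i}-2)\big],\qquad
\mathbf E(\mathcal L_{b_i}+\mathcal L_{-b_i}-2)^2=4\big(\cosh(\|b_i\|_{\mathcal H}^2)-1\big)\le C\gamma^4 .
$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### A.4 Proof of the upper bound in Theorem 1

Every round satisfies $r_t\le L\sqrt d+2\|U\|_\infty$. If $h>1$, then $\tau>1$ and no request is made, and $\mathbf ER_T\le CT=O^*(Th_*^\theta)$. Assume from now on that $h\le1$. The complement of $\mathcal E$ contributes $O(1/T)$ to both $\mathbf ER_T$ and $\mathbf EN_T$.

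For $s=2^j\tau\le1$, let $n_s$ count the requests with $\sigma_{t-1}(x_t)\in[s,2s)$. On $\mathcal E$, each of them satisfies
$$
r_t\le\kappa+\varphi_t(x_t)-f_t(x_t)\le\kappa+4\sqrt\beta s .
$$
Let $a$ be the largest dyadic number not exceeding $c_0s^{1/\nu}$. Then $a\ge ch$ and $\kappa+4\sqrt\beta s\le\ell^2a^{\min\{\nu,2\}}$. These requests therefore fall in active cubes, and Lemmas 2 and 4 give
$$
\mathbf E[\mathbf 1_{\mathcal E}\,n_s]=O^*(M(h)/s^2).\tag{10}
$$

*Number of requests.* By (3), $M(h)/\tau^2\le N\ell^{-2\nu q}$. Summing (10) over $s$ shows that $\mathbf EN_T\le N$ once $q$ is large enough.

*Regret of the requests.* By (10), it is at most
$$
O^*\big(M(h)(\kappa/\tau^2+1/\tau)\big)=O^*(M(h)h^{-\theta})=O^*(Th^\theta),
$$
where the last step uses $M(h)\le M(h_*)\le Th^{2\theta}$.

*Regret of the silent rounds.* For $\nu\le2$, Lemma 5 gives $O^*(Th^\nu)$. For $\nu>2$, combine Lemma 5 with Lemma 6, taking $V=V_t$ and $\gamma=C\sqrt\ell\,h^{\nu-1}$. This gives $O^*(Th^{2\nu-2})$.

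Altogether, $\mathbf ER_T=O^*(Th_*^\theta)$. ∎

For the last claim of Corollary 1, take $\tau=\kappa=0$ and $\nu\le2$. On $\mathcal E$, a round with $\sigma_{t-1}(x_t)<h_*^\nu$ costs at most $2\sqrt\beta h_*^\nu$. The other rounds obey (10) with $h=h_*$, and cost $O^*(M(h_*)h_*^{-\nu})=O^*(Th_*^\nu)$ in total. ∎

## Appendix B. Proof of the lower bound

Let $H=h_*\ell^{-q}$, where $q$ is a large constant, and let $\rho=H^\alpha$. For large $T$ we have $H\ge T^{-1/\nu}$. We will prove that $\mathbf ER_T=\Omega^*(TH^\theta)$.

Let $n\ge0$ be the largest integer with $J:=2^{dn}\le M(H)$. Then
$$
J\ge2^{-d}M(h_*),\qquad 2^n\rho\le1,\qquad J\rho^2\le P.\tag{11}
$$
By (2) and (3), $M(h_*)\le T^{d/(d+2\nu)}$. Hence $J\le T$ for large $T$.

### B.1 The engineering functions

We need many functions whose gradients are spread out at every point, but whose total variation is small. Let $\bar x$ be the center of $D$, and let $\lambda=L/(4\sqrt d)$.

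**Lemma 7.** *There are smooth functions $V^j(x)=-\lambda|x-\bar x|^2+g_j(x)$, $0\le j<J$, such that:*

*(a) $\|g_j\|_{C^2(D)}\le C\ell^{-1/2}$;*

*(b) $\sum_{j\geq 1}\|V^j-V^{j-1}\|_\infty\le P$;*

*(c) for all $x\in D$, $v\in\mathbf R^d$ and $B\ge1$, at most $CB^d\ell^{2d+2}$ indices satisfy $|\nabla V^j(x)-v|\le B\rho$.* ◇

*Proof.* For $0\le m\le n$, put $\rho_m=2^m\rho\le1$ and $j_m=\lfloor j/2^{dm}\rfloor$. Thus $j_m$ is the ancestor of $j$ at height $m$ in a $2^d$-ary tree. With independent standard normal coefficients, set
$$
g_j(x)=\ell^{-2}\sum_{m=0}^n\rho_m^2\sum_{i=1}^d\Big(\xi_{m,i,j_m}\cos\frac{x_i}{\rho_m}+\xi'_{m,i,j_m}\sin\frac{x_i}{\rho_m}\Big).
$$
With probability at least $3/4$, all coefficients are bounded by $C\sqrt\ell$. Since $n\le C\ell$, this gives (a).

As $j$ increases, the term of level $m$ changes fewer than $J2^{-dm}$ times. Each change is at most $C\ell^{-3/2}4^m\rho^2$. The total is at most $C\ell^{-1/2}\rho^2\max\{J,4^n\}$, which gives (b) by (11) and $P\ge1$.

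For (c), fix $x$ and $v$. We can write $\ell^2\nabla g_j(x)=\sum_m\rho_m\zeta_{m,j_m}$, where the vectors $\zeta$ are independent $N(0,I_d)$. Let $E_j$ be the event $|\ell^2\nabla g_j(x)-v|\le2\rho$, and let $X=\sum_j\mathbf 1_{E_j}$. The vector of level $n$ gives $\Pr(E_j)\le C2^{-dn}$, so $\mathbf EX\le C$.

Given $p$ indices and a further index $j$, let $m$ be the lowest height at which $j$ shares an ancestor with one of them. At most $p2^{dm}$ indices $j$ have a given $m$. If $m\ge1$, the vector $\zeta_{m-1,j_{m-1}}$ is not used by the $p$ given indices. Conditionally on all the other vectors, $E_j$ then has probability at most $C2^{-dm}$. For $m=0$ this bound is trivial. Summing over $j$ gives
$$
\mathbf EX^{p+1}\le Cp(n+1)\,\mathbf EX^p,\qquad\text{hence}\qquad\mathbf EX^p\le(Cp\ell)^p .
$$
Markov's inequality with $p=\lceil A\ell\rceil$ shows that $X\le C\ell^2$ with probability at least $1-T^{-A}$.

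When the coefficients are bounded, $\ell^2\nabla g_j$ is bounded by $C\ell^{3/2}$ and is $C\ell^{3/2}$-Lipschitz. Take a union bound over a net of pairs $(x,v)$ of polynomial size. With positive probability, (a) and (b) hold and, for every $x$, each ball of radius $\rho$ contains $\ell^2\nabla g_j(x)$ for at most $C\ell^2$ indices. Covering a ball of radius $B\ell^2\rho$ by such balls gives (c). ∎

By (a), the $V^j$ are strongly concave and satisfy Assumption 1. By (b), any sequence $V_t=V^{j(t)}$ with $j(t)$ nondecreasing satisfies Assumption 3.

### B.2 Splitting the prior

Define
$$
S_Z(\omega)=\begin{cases}c_S(H^{-2}+|\omega|^2)^{-\nu-d/2},&|\omega|\le1/H,\\ S(\omega),&|\omega|>1/H.\end{cases}
$$
Then $S_Z\le S$, and $S_Z$ is comparable to $(H^{-2}+|\omega|^2)^{-\nu-d/2}$ everywhere. Write $U=W+Z$, where $W$ and $Z$ are independent with spectral densities $S-S_Z$ and $S_Z$. The field $W$ is band-limited.

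Let $\|\cdot\|_Z$ be the Cameron–Martin norm of $Z$. We have $\mathrm{Var}Z(x)\le CH^{2\nu}$, and (G1) gives
$$
\mathbf E\|\nabla^iZ\|_\infty^2\le C\ell H^{2(\nu-i)}\qquad(i\in\{0,1,2\},\ i<\nu).\tag{12}
$$

Let $\mathcal F$ be generated by $W$, the sequence $(V_t)$, the randomness of the algorithm, and the entire interaction. Given $\mathcal F$, the field $Z$ has the Gaussian posterior obtained by subtracting $W(x_t)$ from each answer. Thus (G3) applies to $Z$. Put $\bar Z=\mathbf E[Z\mid\mathcal F]$. By Jensen's inequality, $\bar Z$ also satisfies (12).

**An event for $W$.** Let $E_0$ be the event that $\|W\|_\infty\le\lambda/100$ and
$$
\|\nabla^2W\|_\infty\le\begin{cases}C\ell H^{\nu-2},&\nu\le2,\\ \lambda/2,&\nu>2.\end{cases}
$$
We claim that $\Pr(E_0)\ge p_0$ for a constant $p_0>0$. By Anderson's inequality [25], $W$ lies in a closed symmetric convex set with at least the probability that $W+Z=U$ does. Every ball around the origin has positive probability for $U$ in $C(D)$, and also in $C^2(D)$ when $\nu>2$. For $\nu\le2$, the second derivatives of $W$ have variance at most $C\ell H^{2\nu-4}$. By (G1), the Hessian condition then fails with probability at most $1/T$. This proves the claim.

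**Regret of one round.** Let $F_j=V^j+W$, and let $y_j$ maximize $F_j+\bar Z$. Since $x_t$ is $\mathcal F$-measurable, a round with $V_t=V^j$ satisfies
$$
\mathbf E[r_t\mid\mathcal F]\ge\varrho_j:=\mathbf E[\max(F_j+Z)\mid\mathcal F]-(F_j+\bar Z)(y_j)\ge0 .
$$
Fix $\phi\in C_c^\infty(\{|u|<2\})$ with $\phi(u)=u_1$ on the unit ball. For $z\in D$, define
$$
b_z=H^\nu\phi((\cdot-z)/H),\qquad I(z)=\sigma^{-2}\sum_{\text{requests}}b_z(x_t)^2 .
$$
By scaling, $\|b_z\|_Z\le C$. Finally, write $\mathsf D_\delta u(y)=u(y+\delta e_1)+u(y-\delta e_1)-2u(y)$.

**Lemma 8.** *Let $z$ be $\mathcal F$-measurable. If both points $y_j\pm\delta e_1$ lie in $D$ and within distance $H$ of $z$, then*
$$
\varrho_j\ge\frac{c\,\delta H^{\nu-1}}{\sqrt{1+I(z)}}-\frac12\big|\mathsf D_\delta(F_j+\bar Z)(y_j)\big|.\qquad◇
$$

*Proof.* Bound the maximum from below by the larger of the values at $y_j\pm\delta e_1$, and use $\max\{a,b\}=(a+b)/2+|a-b|/2$. The average produces the second difference. The difference $a-b$ is conditionally Gaussian, so its expected absolute value is at least $\sqrt{2/\pi}$ times its standard deviation. By (7) with $b=b_z$, that standard deviation is at least $2\delta H^{\nu-1}/\sqrt{C+I(z)}$. ∎

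### B.3 The case $\nu\le2$

Present $V^0,\dots,V^{J-1}$ in order, each for at least $T/(2J)$ rounds. We need two bounds on the posterior mean.

First,
$$
\mathbf E\|\bar Z\|_Z^2\le CNH^{2\nu}.\tag{13}
$$
Indeed, the successive posterior means form a martingale in the Cameron–Martin space of $Z$. Let $k_Z$ be the kernel of $Z$. By (G3), a request at $x$ adds an increment whose conditional expected squared norm is at most
$$
\sigma^{-2}\|\Sigma_{t-1}k_Z(\cdot,x)\|_Z^2\le\sigma^{-2}k_Z(x,x)\le CH^{2\nu}.
$$

Second, for points $v_j$ at mutual distance at least $H$,
$$
\sum_j\bar Z(v_j)^2\le CH^{2\nu}\|\bar Z\|_Z^2.\tag{14}
$$
To see this, it suffices to bound the operator norm of the Gram matrix of $k_Z$ at these points. Comparing spectral densities, that matrix is dominated by the Gram matrix of $CH^{2\nu}k_0(\cdot/H)$, where $k_0$ is a standard Matérn kernel. The latter has row sums at most $CH^{2\nu}$, because $k_0$ decays exponentially.

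By (12), (13) and Markov's inequality, there is an $\mathcal F$-measurable event $E\subset E_0$ of probability at least $p_0/2$ on which
$$
\|\bar Z\|_\infty\le C\sqrt\ell H^\nu,\qquad N_T\le CN,\qquad\|\bar Z\|_Z^2\le CNH^{2\nu}.
$$
We work on $E$, where every $\nabla F_j$ is $C\ell H^{\nu-2}$-Lipschitz.

*The maximizers are spread out.* For large $q$, each of $g_j$, $W$ and $\bar Z$ is bounded by $\lambda/100$. Comparing $y_j$ with $\bar x$ then gives $|y_j-\bar x|\le1/4$. Comparing it with $y_j\pm He_i$ gives $|\nabla F_j(y_j)|\le C\ell H^{\nu-1}$.

If $\nu>1$ and $|y_{j'}-y_j|\le4H$, it follows that
$$
|\nabla V^{j'}(y_j)+\nabla W(y_j)|\le C\ell\rho .
$$
By Lemma 7(c), each $j$ has at most $K=C\ell^{3d+2}$ such neighbors $j'$. Hence there is a set $\mathcal J$ of at least $J/K$ indices whose points $y_j$ are more than $4H$ apart. If $\nu\le1$, then $J=1$ and this is trivial.

*Most of them are poorly explored.* The functions $b_{y_j}$ with $j\in\mathcal J$ have disjoint supports. This and three applications of (14) give
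$$
\sum_{j\in\mathcal J}I(y_j)\le CNH^{2\nu},\qquad
\sum_{j\in\mathcal J}\big(\mathsf D_\delta\bar Z(y_j)\big)^2\le CNH^{4\nu}.
$$
For $\nu\le2$, equation (3) reads $Nh_*^{2\nu}=M(h_*)$. By (11), $NH^{2\nu}/|\mathcal J|\le CK\ell^{-2\nu q}$. So, for large $q$, at least half of the indices in $\mathcal J$ satisfy both $I(y_j)\le1$ and $|\mathsf D_\delta\bar Z(y_j)|\le H^\nu/\ell^2$.

Take $\delta=c'H/\ell$ with a small constant $c'$. For those indices, Lemma 8 with $z=y_j$ gives
$$
\varrho_j\ge c\delta H^{\nu-1}-C\ell H^{\nu-2}\delta^2-H^\nu/\ell^2\ge cH^\nu/\ell .
$$
Therefore
$$
\mathbf ER_T\ge\frac{p_0}2\cdot\frac T{2J}\cdot\frac J{2K}\cdot\frac{cH^\nu}\ell=\Omega^*(Th_*^\nu).\qquad∎
$$

### B.4 The case $\nu>2$

On $E_0$, each $F_j$ satisfies $-3\lambda I\preceq\nabla^2F_j\preceq-\lambda I$. Its maximizer $z_j$ lies within $1/4$ of $\bar x$, so $\nabla F_j(z_j)=0$. If $|z_{j'}-z_j|\le4H$, then $|\nabla F_{j'}(z_j)|\le C\rho$. By Lemma 7(c), each $j$ has at most $K=C\ell^{2d+2}$ such neighbors, itself included.

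*Thinning the family.* Draw $J'=\lceil J/(K\ell)\rceil$ indices uniformly, independently of each other and of $(W,Z)$. Present the corresponding functions in increasing order, each draw for at least $T/(2J')$ rounds. A lower bound for this random sequence implies the same bound for one of its realizations.

Call a draw *isolated* if no other draw has its maximizer within $4H$, and let $\mathcal J$ be the set of isolated draws. Given $W$, on $E_0$, each draw fails to be isolated with probability at most $(J'-1)K/J\le1/\ell$. Thus $|\mathcal J|\ge J'/2$ with conditional probability at least $1-2/\ell$.

*Information costs regret.* The functions $b_{z_j}$ with $j\in\mathcal J$ have disjoint supports. If $x_t$ lies in the support of one of them, isolation gives $|x_t-z_j|\le|x_t-z_{j(t)}|$. Since $|\phi(u)|\le C\min\{1,|u|\}$,
$$
\sum_{j\in\mathcal J}b_{z_j}(x_t)^2\le C\min\big\{H^{2\nu},\ H^{2\nu-2}|x_t-z_{j(t)}|^2\big\}.\tag{15}
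$$
On $E_0$, strong concavity gives
$$
r_t\ge f_t(z_{j(t)})-f_t(x_t)\ge\frac\lambda4|x_t-z_{j(t)}|^2-\frac{\|\nabla Z\|_\infty^2}\lambda.\tag{16}
$$
We may assume that $\mathbf ER_T\le TH^{2\nu-2}$, since otherwise the proof is complete. Then (12), (15) and (16) yield
$$
\mathbf E\Big[\mathbf 1_{E_0}\sum_{j\in\mathcal J}I(z_j)\Big]\le C\min\{NH^{2\nu},\ \ell\, TH^{4\nu-4}\}\le C\ell^{1-2\nu q}M(h_*)\le J' .
$$
The second inequality uses (3), and the third uses (11) with $q$ large.

*Conclusion.* Take $q$ large enough that also $\sqrt\ell H^{\nu-2}\to0$. By Markov's inequality, there is an $\mathcal F$-measurable event $E\subset E_0$ of probability at least $p_0/2$ on which
$$
|\mathcal J|\ge J'/2,\qquad\sum_{j\in\mathcal J}I(z_j)\le CJ',\qquad
\|\nabla\bar Z\|_\infty\le C\sqrt\ell H^{\nu-1},\qquad\|\nabla^2\bar Z\|_\infty\le1 .
$$
On $E$, strong concavity gives $|y_j-z_j|\le2\|\nabla\bar Z\|_\infty/\lambda\le H/2$. Moreover, at least $J'/4$ draws have $I(z_j)\le C$.

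Take $\delta=c'H^{\nu-1}\le H/2$ with a small constant $c'$. For those draws, Lemma 8 with $z=z_j$ gives
$$
\varrho_j\ge c\delta H^{\nu-1}-C\delta^2\ge cH^{2\nu-2}.
$$
They account for at least $T/8$ rounds. Hence $\mathbf ER_T\ge cTH^{2\nu-2}=\Omega^*(Th_*^\theta)$, which completes the proof of Theorem 1. ∎
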